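\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{A polynomial-time active-set approach and the optimal number of
Jacobian updates in interior-point methods for quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured modified Newton methods avoid refactorization by changing a few
multiplier--slack pairs of the interior-point Jacobian per iteration. We
determine how many such changes are needed for a convex quadratic program with
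$n$ variables and $m$ inequalities, and show that the matrices of an active-set
method suffice. We give a deterministic method in which an iteration consists
of at most three solves with the KKT matrix of a working set, at most one
addition, deletion or exchange of a constraint, and $O(m+n)$ other operations.
Apart from a start-up term, it reduces the duality gap by a factor $\eps$ in
$O(m\log m\log(1/\eps))$ iterations, regardless of conditioning or degeneracy.
With a larger pivot threshold it remains polynomial and changes only
$O(n\log(1/\eps)/\log m)$ pairs. We prove a matching lower bound. It allows
arbitrary pairs, right-hand sides and step sizes, and holds for every feasible
method that takes polynomially many steps of polynomially bounded relative
size, stays in a polynomially wide neighborhood of the barrier trajectory, and
tolerates inverse-polynomial relative errors in its right-hand sides.
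\end{abstract}

\section{Introduction}
We study the convex quadratic program
\begin{equation}\tag{IQP}\label{IQP}
\begin{array}{cl}
\text{minimize} & \frac12x^THx+c^Tx\\
\text{subject to} & Ax\ge b,
\end{array}
\end{equation}
with $H\in\R^{n\times n}$ and $A\in\R^{m\times n}$. The Jacobian that a
primal-dual interior-point method factorizes depends on the iterate only
through the $m$ pairs $(\lambda_i,s_i)$ of multipliers and slacks. Ek and
Forsgren~\cite{EF} proposed to refresh a few pairs per iteration. Each
refreshed pair is a rank-one change, called an \emph{update} below, and the
matrix is still a Jacobian, taken at some other point. Their convergence
results are local. In their experiments low rank led to short steps, and they
added heuristics and periodic refactorization. Two questions remain. How far
from the iterate may the other point lie, and how many updates are needed?

The answer to the first question is that the other point may be complementary
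at every iteration. The Jacobian is then the KKT matrix of a working set, which
for a linear program is a simplex basis. Theorem~\ref{thm:upper} gives a method
that solves only with such matrices and changes them by single pivots. Apart
from a start-up term, it needs $O(m\log m)$ iterations per halving of the
duality gap, including the search for pivots. Thus a polynomial bound, nearly
linear in $m$, is available with the work and storage per iteration of an
active-set method.

The answer to the second question is $\Theta(n\log(1/\eps)/\log m)$, see
Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}. The lower bound does not
assume that the modified Jacobian approximates the true one, and the method may
know the solution in advance. Within the class it covers, no rule for selecting
the pairs and no change of right-hand side makes a method of constant rank as
fast as a short-step Newton method when $m=O(n)$. We are not aware of an
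earlier lower bound of this kind.

Updating only part of the scaling goes back to Karmarkar~\cite{Kar}. It gives
$O(m)$ updates per halving of the gap in the methods of Gonzaga~\cite{Gon} and
of Monteiro and Adler~\cite{MA}. For linear programs, Mizuno~\cite{Miz} made
at most one update per iteration, and Anstreicher~\cite{Ans} saved a factor
$\log m$ with conjugate gradients. For quasi-Newton updates, see Gondzio and
Sobral~\cite{GS} and Vladu~\cite{Vla}. A recent cutting-plane
method~\cite{CP} combines optimal oracle complexity with rank-one changes of a
weighted normal matrix. None of these methods is confined to working-set
matrices.

Bases have long served as preconditioners. The bound of Monteiro and
O'Neal~\cite{MO} on the number of inner iterations depends polynomially on a
condition number of $A$. The maximum volume bases used by Schork and
Gondzio~\cite{SG} give a preconditioned condition number $O(m^2)$. Inside a
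short-step method for linear programming, the standard estimate for conjugate
gradients would then give about $m^{3/2}$ solves per halving.

The outer loop of our method is closest to that of Jiang, Kyng and
Z\"ocklein~\cite{JKZ}, who invert a Newton matrix once per constant reduction
of the gap and recenter by mirror descent in an $\ell_1$-ball. Our inner steps
are Nemirovski's mirror-prox steps~\cite{Nem}. Pivots that increase a
determinant are taken from Knuth~\cite{Knu} and from Mehrmann and
Poloni~\cite{MP}. Correcting a matrix only when a smoothness test fails is an
idea used for matrix games by Karmarkar, O'Carroll and Sidford~\cite{KOS}. The
new device is to store two shifts per constraint and leave one of them idle, so
that a pivot loses none of the progress of the inner iteration. The lower bound
builds on the folding construction of Allamigeon, Benchimol, Gaubert and
Joswig~\cite{ABGJ}.

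Section~\ref{sec:back} fixes the setting. The method is described and analyzed
in Section~\ref{sec:method}, and the lower bound is the subject of
Section~\ref{sec:lower}. Section~\ref{sec:conc} discusses the scope of the
results.

\subsection{Notation}
We write $e$ for a vector of ones, $e_i$ for a unit vector, $\triangle$ for
symmetric difference and $\bar n=\min\{m,n\}$, and we assume $m\ge2$. The
product ``$\cdot$'' and the functions $\exp$, $\log$ and $t_+=\max\{t,0\}$ act
component-wise. Logarithms without a base are natural. Arithmetic is exact, and
a square root or an exponential counts as one operation.

\section{Background}\label{sec:back}
For $z=(x,\lambda,s)$, $S=\operatorname{diag}(s)$ and
$\Lambda=\operatorname{diag}(\lambda)$, let
\[
F_\mu(z)=\begin{pmatrix}Hx+c-A^T\lambda\\ Ax-s-b\\ \Lambda Se-\mu e\end{pmatrix},
\qquad
F'(z)=\begin{pmatrix}H&-A^T&0\\ A&0&-I\\ 0&S&\Lambda\end{pmatrix}.
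\]
Let $\cF$ be the affine set on which the first two blocks of $F_\mu$ vanish. No
signs are imposed in $\cF$. For $z,z'\in\cF$,
\begin{equation}\label{eq:mono}
(s-s')^T(\lambda-\lambda')=(x-x')^TH(x-x')\ge0 .
\end{equation}
Hence $g(z)=s^T\lambda$ is convex on $\cF$. If $s,\lambda\ge0$, it is the
duality gap. We use the wide neighborhood
\[
\cN=\{z\in\cF:\ s>0,\ \lambda>0,\ s_i\lambda_i\ge g(z)/(16m)\text{ for all }i\}.
\]

\begin{assumption}\label{ass}
$H$ is symmetric positive semidefinite, $H+A^TA\succ0$, and a point
$z^0\in\cN$ is given.
\end{assumption}

Under this assumption, $F_\mu$ has a unique zero $z^\mu$ with
$s^\mu,\lambda^\mu>0$ for each $\mu>0$. These points form the barrier
trajectory.

\begin{definition}[Modified Jacobian]
A modified Jacobian is a nonsingular matrix $F'(\bar z)$ with
$\bar\lambda,\bar s\ge0$. An update replaces one pair
$(\bar\lambda_i,\bar s_i)$ by a pair that is not a multiple of it.
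\end{definition}

Rescaling a pair only rescales a row, so it is not counted. Given $\bar z$, put
\begin{equation}\label{eq:v}
v=v(z)=\bar\Lambda s+\bar S\lambda .
\end{equation}
A point $z\in\cF$ is recovered from $v$ by solving $F'(\bar z)z=(-c,b,v)$.

\begin{definition}[Working set]
A set $W\subseteq\{1,\dots,m\}$ is a working set if
$K_W=\left(\begin{smallmatrix}H&A_W^T\\ A_W&0\end{smallmatrix}\right)$ is
nonsingular. Its modified Jacobian $B_W$ has $(\bar\lambda_i,\bar s_i)=(1,0)$
for $i\in W$ and $(\bar\lambda_i,\bar s_i)=(0,1)$ for $i\notin W$.
\end{definition}

We have $|W|\le\bar n$ and $|\det B_W|=|\det K_W|$. A working set exists: take
rows of $A$ whose restrictions to the null space of $H$ form a basis of the
linear forms on that space. For $B_W$ we write $(v_i,w_i)=(s_i,\lambda_i)$ if
$i\in W$ and $(v_i,w_i)=(\lambda_i,s_i)$ otherwise, in agreement with
\eqref{eq:v}. Solving $B_Wz=(-c,b,v)$ amounts to solving
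\[
\text{minimize }\ \tfrac12x^THx+c^Tx-\sum_{i\notin W}v_iA_ix
\quad\text{subject to }\ A_Wx=b_W+v_W .
\]
This is the subproblem of an active-set method with primal and dual shifts $v$,
cf.~\cite{FGW}. It takes one solve with $K_W$ and one product with each of $A$
and $A^T$. On $\cF$ the vector $w$ is an affine function of $v$, and we denote
its matrix by $M_W$. This matrix is never formed.

The next two lemmas are known, see \cite{CPS} for principal pivoting and
\cite{VY} for the ratio bound. We include the short proofs.

\begin{lemma}\label{lem:tab}
Let $M=M_W$. Then $M+M^T\succeq0$. If exactly one of $i,j$ is in $W$, then
$M_{ij}=-M_{ji}$, and otherwise $M_{ij}=M_{ji}$. For every index set $J$,
$|\det B_{W\triangle J}|=|\det B_W|\,|\det M_{JJ}|$.
\end{lemma}
\begin{proof}
The first claim is \eqref{eq:mono}. Let $B_W\Delta z=(0,0,e_i)$ and
$B_W\Delta z'=(0,0,e_j)$. Then
$\Delta s^T\Delta\lambda'=\Delta x^TH\Delta x'=\Delta s'^T\Delta\lambda$. This
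reads $\sigma_iM_{ij}=\sigma_jM_{ji}$, where $\sigma$ is $1$ on $W$ and $-1$
elsewhere. Finally, $B_{W\triangle J}B_W^{-1}$ differs from the identity only
in the rows $J$ of the third block, and its principal submatrix there is
$M_{JJ}$.
\end{proof}

\begin{lemma}\label{lem:ratio}
If $z,z'\in\cN$ and $g(z')\le g(z)/2$, then
$\sum_i(s_i'/s_i+\lambda_i'/\lambda_i)\le24m$.
\end{lemma}
\begin{proof}
The sum is at most $16m(s'^T\lambda+s^T\lambda')/g(z)$, and
$s'^T\lambda+s^T\lambda'\le g(z)+g(z')$ by \eqref{eq:mono}.
\end{proof}

\section{A modified Newton approach on working sets}\label{sec:method}
In \cite{EF}, descent for $\|F_\mu\|$ is obtained when $\bar z$ is close enough
to $z$. For a function of entropy type, no closeness is needed. The following
observation motivates the method.

\begin{proposition}\label{prop:descent}
Under Assumption~\ref{ass}, let $F'(\bar z)$ be any modified Jacobian, $\mu>0$
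and $v^\mu=v(z^\mu)$. If $z\in\cF$, $z\ne z^\mu$ and $v(z)>0$, then the
solution of $F'(\bar z)\Delta z=-F_\mu(z)$ is a descent direction at $z$ for
$\sum_i(v_i-v_i^\mu\log v_i)$.
\end{proposition}
\begin{proof}
Since $v(\Delta z)=\mu e-\Lambda Se$, the directional derivative is the sum
over $i$ of
\[
(\mu-s_i\lambda_i)\frac{v_i-v_i^\mu}{v_i}
=-(s_i-s_i^\mu)(\lambda_i-\lambda_i^\mu)
-\frac{\bar\lambda_i\lambda_i^\mu(s_i-s_i^\mu)^2
+\bar s_is_i^\mu(\lambda_i-\lambda_i^\mu)^2}{v_i}.
\]
To check the identity, multiply by $v_i$, use $\mu=s_i^\mu\lambda_i^\mu$ and
compare the coefficients of $\bar\lambda_i$ and $\bar s_i$. By \eqref{eq:mono}
the sum is nonpositive. It vanishes only if $v=v^\mu$, that is, $z=z^\mu$.
\end{proof}

For a working set the direction satisfies $\Delta v_i/v_i=-(w_i-\mu/v_i)$. This
is a Lotka--Volterra system, and the function above is its classical Lyapunov
function~\cite{Goh}. Only $v$ has to stay positive, so no ratio test on $w$ is
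called for. We therefore change the shifts multiplicatively, let $w$ take
either sign, and restore positivity by averaging.

\subsection{Changing the working set}
The method runs in phases, each of which halves the gap. Let $z\in\cN$ be the
\emph{base point} of a phase, and set $\mu=g(z)/m$ and $d_i=\lambda_i/s_i$.
During the phase, every $i$th slack is measured in units of $\sqrt{\mu/d_i}$
and every $i$th multiplier in units of $\sqrt{\mu d_i}$. Their products are
thereby divided by $\mu$, so the inequality in \eqref{eq:mono} is preserved. In
these \emph{scaled units} the base point has
\begin{equation}\label{eq:omega}
s=\lambda=\omega,\qquad \omega\ge\tfrac14e,\qquad \omega^T\omega=m,\qquad
e^T\omega\le m .
\end{equation}
The matrix $M_W$ becomes $\tilde M=\Theta M_W\Theta$, where $\Theta$ is diagonal
with entries $d_i^{-1/2}$ for $i\in W$ and $d_i^{1/2}$ for $i\notin W$. Define
\[
V_d(W)=|\det B_W|\prod_{i\in W}d_i,\qquad
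\Phi_d(W)=\log\frac{\max_{W'}V_d(W')}{V_d(W)}\ge0 .
\]
By Lemma~\ref{lem:tab}, $V_d(W\triangle J)=V_d(W)\,|\det\tilde M_{JJ}|$. Fix a
pivot threshold $\Gamma\ge2$.

\begin{lemma}\label{lem:pivot}
Suppose that two given points of $\cF$ satisfy, in scaled units,
\begin{equation}\label{eq:test}
\|w'-w\|_\infty>\Gamma\|v'-v\|_1 .
\end{equation}
Then one solve with $B_W$ and $O(m)$ operations give a set $J$ such that
$W\triangle J$ is a working set, obtained from $W$ by one addition, deletion or
exchange, and $V_d(W\triangle J)>\Gamma^{|J|}V_d(W)$.
\end{lemma}
\begin{proof}
Let $i$ maximize $|w'_i-w_i|$. Since $w'-w=\tilde M(v'-v)$, row $i$ of
$\tilde M$ has an entry of modulus above $\Gamma$. By Lemma~\ref{lem:tab} so
does column $i$, which one solve provides. Choose $j$ with
$|\tilde M_{ji}|>\Gamma$. If exactly one of $i,j$ is in $W$, take $J=\{i,j\}$.
Then $\det\tilde M_{JJ}=\tilde M_{ii}\tilde M_{jj}+\tilde M_{ji}^2>\Gamma^2$.
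Otherwise the principal submatrix on $\{i,j\}$ is symmetric positive
semidefinite, so $\tilde M_{ii}\tilde M_{jj}>\Gamma^2$. Take $J=\{i\}$ if
$\tilde M_{ii}>\Gamma$, and $J=\{j\}$ if not.
\end{proof}

\subsection{Basic algorithm}
The state of a phase is a positive vector $y=(y^s,y^\lambda)\in\R^{2m}$, which
holds two shifts for each constraint. The working set decides which of the two
is used. Let $z_W(y)$ be the point of $\cF$ with $s_i=y_i^s$ for $i\in W$ and
$\lambda_i=y_i^\lambda$ for $i\notin W$, in scaled units. From the components of
this point define $G_W(y)=(G^s,G^\lambda)\in\R^{2m}$ by
\[
(G_i^s,G_i^\lambda)=
\begin{cases}
\bigl(\lambda_i-(1-s_i)_+,\ 0\bigr)& i\in W,\\
\bigl(0,\ s_i-(1-\lambda_i)_+\bigr)& i\notin W.
\end{cases}
\]
The bounded term $(1-v_i)_+$ takes the place of the barrier term $\mu/v_i$. Put
\[
R=258m,\qquad \eta=\frac1{(\Gamma+1)R},\qquad
T=\Bigl\lceil\frac{128\log(4R)}{\eta}\Bigr\rceil,\qquad
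\Pi(y)=\min\Bigl\{1,\frac R{e^Ty}\Bigr\}\,y .
\]

\begin{algorithm}[ht]
\caption{Modified Newton method on working sets for \eqref{IQP}.}\label{alg}
\begin{algorithmic}[1]
\State $z\gets z^0$, \ $W\gets$ any working set $W^0$
\While{$g(z)>\eps\,g(z^0)$}
  \State Pass to the scaled units of $z$; \ $y\gets(\omega,\omega)$, \
         $\hat z\gets0$, \ $t\gets0$
  \While{$t<T$}
    \State $y'\gets\Pi\bigl(y\cdot\exp(-\eta\,G_W(y))\bigr)$
    \If{$z_W(y)$ and $z_W(y')$ satisfy \eqref{eq:test}}
      \State $W\gets W\triangle J$, with $J$ from Lemma~\ref{lem:pivot}
    \Else
      \State $y\gets\Pi\bigl(y\cdot\exp(-\eta\,G_W(y'))\bigr)$, \
             $\hat z\gets\hat z+z_W(y')/T$, \ $t\gets t+1$\label{line:acc}
    \EndIf
  \EndWhile
  \State $z\gets\frac14z+\frac34\hat z$, expressed in the original units
\EndWhile
\end{algorithmic}
\end{algorithm}

An \emph{iteration} of Algorithm~\ref{alg} is one pass through the inner loop.
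It is \emph{accepted} if line~\ref{line:acc} is executed. A change of working
set leaves $y$, $\hat z$ and $t$ as they are.

\subsection{Convergence}
We first show that a phase succeeds however the working set changes during it.

\begin{lemma}\label{lem:phase}
A phase with base point $z\in\cN$ terminates. In scaled units, its result $z^+$
satisfies
\begin{equation}\label{eq:margin}
g(z^+)\le0.44m,\qquad s_i^+\lambda_i^+\ge0.04,\qquad
\min\{s_i^+,\lambda_i^+\}\ge\tfrac{13}{64}\omega_i\quad\text{for all }i.
\end{equation}
In particular,
\begin{equation}\label{eq:inv}
z^+\in\cN,\qquad g(z^+)\le g(z)/2,\qquad s^+\ge s/5,\qquad
\lambda^+\ge\lambda/5 .
\end{equation}
\end{lemma}
\begin{proof}
Every iteration that is not accepted increases $V_d(W)$, so the phase is finite.

For $p\ge0$ and $y>0$ let $D(p,y)=\sum_k(p_k\log(p_k/y_k)-p_k+y_k)\ge0$. If
$e^Tp\le R$ and $e^Ty\le R$, then $D(p,y)\ge\|p-y\|_1^2/(2R)$. This follows from
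Taylor's formula and $\sum_kh_k^2/y_k\ge\|h\|_1^2/e^Ty$.

Consider an accepted iteration from $y$ to $y^+$, and write $G=G_W(y)$ and
$G'=G_W(y')$. Since \eqref{eq:test} fails,
$\|G'-G\|_\infty\le(\Gamma+1)\|y'-y\|_1$. We have
$\log y^+=\log y-\eta G'-\nu e$ with $\nu\ge0$ and $\nu(R-e^Ty^+)=0$. Expanding
the definition of $D$ gives, for all $p\ge0$,
\[
\eta\,G'^T(y^+-p)+\nu(R-e^Tp)=D(p,y)-D(p,y^+)-D(y^+,y).
\]
The same identity for the step from $y$ to $y'$, with $p=y^+$, gives
\[
\eta\,G^T(y'-y^+)\le D(y^+,y)-D(y^+,y')-D(y',y).
\]
Moreover,
\[
\eta(G'-G)^T(y'-y^+)\le\|y'-y\|_1\|y'-y^+\|_1/R\le D(y',y)+D(y^+,y').
\]
Add the three relations and sum over the accepted iterations $t=1,\dots,T$. The
function $D$ does not depend on $W$, and pivots do not move $y$, so the sum
telescopes. With $y^0=(\omega,\omega)$ and $\bar\nu=\sum_t\nu_t$,
\begin{equation}\label{eq:regret}
\eta\sum_t(G'_t)^T(y'_t-p)+\bar\nu(R-e^Tp)\le D(p,y^0)\qquad\text{for all }p\ge0 .
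\end{equation}

Let $z_t=z_W(y'_t)$, with components $v>0$ and $w$ for the working set of that
iteration. Since $v_i(1-v_i)_+\le1/4$, we have $(G'_t)^Ty'_t\ge g(z_t)-m/4$.
Take $p=0$ in \eqref{eq:regret}, where $D(0,y^0)=e^Ty^0\le2m$. Convexity of $g$
on $\cF$ yields
\begin{equation}\label{eq:gaphat}
g(\hat z)\le\frac m4+\frac{2m}{\eta T}\le\frac m4+\frac m{400}.
\end{equation}
Next, $(w-\omega)^T(v-\omega)\ge0$ by \eqref{eq:mono}, and therefore
\[
(G'_t)^T(y'_t-y^0)=\bigl(w-(e-v)_+\bigr)^T(v-\omega)
\ge\omega^T(v-\omega)-\frac m4\ge-\frac{5m}4 .
\]
Taking $p=y^0$ in \eqref{eq:regret} gives $256m\bar\nu\le5m\eta T/4$, so
$\bar\nu\le\eta T/128$.

Each component of $y$ is at least $1/4$ at the start of the phase and at most
$R$ at its end. Summing $\log y^+=\log y-\eta G'-\nu e$ therefore gives
\begin{equation}\label{eq:avg}
\frac1T\sum_tG'_t\ge-\frac{\log(4R)+\bar\nu}{\eta T}\,e\ge-\frac1{64}\,e .
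\end{equation}
Whether or not $i\in W$, the components of $z_t$ and $G'_t$ satisfy
\[
\lambda_i\ge G_i^s,\qquad s_i\ge G_i^\lambda,\qquad
s_i+\lambda_i\ge1+G_i^s+G_i^\lambda .
\]
By \eqref{eq:avg}, $\hat s_i,\hat\lambda_i\ge-1/64$ and
$\hat s_i+\hat\lambda_i\ge31/32$. For $z^+=\frac14z+\frac34\hat z$ it follows
from \eqref{eq:omega} that
\[
\min\{s_i^+,\lambda_i^+\}\ge\frac{\omega_i}4-\frac3{256}
\ge\frac{13}{64}\omega_i\ge\frac{13}{256},\qquad
s_i^++\lambda_i^+\ge\frac{218}{256}.
\]
Hence $s_i^+\lambda_i^+\ge\frac{13}{256}\cdot\frac{205}{256}>0.04$. Convexity
and \eqref{eq:gaphat} give $g(z^+)\le0.44m$.
\end{proof}

Let $\Phi^0=\Phi_{d^0}(W^0)$, where $d_i^0=\lambda_i^0/s_i^0$. This start-up
term does not depend on $\eps$. If $H$ and $A$ are integral, then
$\Phi^0\le\log\max_W|\det K_W|+\sum_i|\log d_i^0|$, which is polynomial in the
size of the data and the starting point.

\begin{theorem}\label{thm:upper}
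Under Assumption~\ref{ass}, let $0<\eps<1$ and $\Gamma\ge2$.
Algorithm~\ref{alg} returns $z\in\cN$ with $g(z)\le\eps g(z^0)$. Its number of
updates $U$ satisfies
\begin{equation}\label{eq:U1}
U\le\frac{\Phi^0+2\bar n\log(60m/\bar n)\log_2(1/\eps)}{\log\Gamma},
\end{equation}
and it takes at most $U+T\lceil\log_2(1/\eps)\rceil$ iterations, where
$T=O(\Gamma m\log m)$. An iteration uses at most three solves with $B_W$, at
most one addition, deletion or exchange, and $O(m+n)$ further operations and
storage. If $\Gamma=(120m^3)^2$, then also
\begin{equation}\label{eq:U2}
U\le\frac{\Phi^0+2\bar n\log_2(1/\eps)}{\log m}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:inv} there are at most $\lceil\log_2(1/\eps)\rceil$ phases, so $d$
changes at most $\log_2(1/\eps)$ times. Every iteration that is not accepted
makes an update. The three solves are those for $z_W(y)$, $z_W(y')$ and
Lemma~\ref{lem:pivot}. It remains to bound $U$.

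A pivot on $J$ makes $|J|$ updates and lowers $\Phi_d(W)$ by at least
$|J|\log\Gamma$. If $d$ is replaced by $d'$ and $W^*$ maximizes $V_{d'}$, then
\begin{equation}\label{eq:shift}
\Phi_{d'}(W)\le\Phi_d(W)+\sum_{i\in I}|\log(d_i'/d_i)|,\qquad
I=W\triangle W^*,\quad |I|\le2\bar n .
\end{equation}
For consecutive base points, \eqref{eq:inv} gives
$|\log(d_i'/d_i)|\le\log\bigl(5(s_i'/s_i+\lambda_i'/\lambda_i)\bigr)$. By
Lemma~\ref{lem:ratio} and concavity of the logarithm, the sum in
\eqref{eq:shift} is at most $|I|\log(120m/|I|)\le2\bar n\log(60m/\bar n)$. Since
$\Phi_d\ge0$, this proves \eqref{eq:U1}.

For \eqref{eq:U2}, group the phases into blocks of $h=\lceil\log m\rceil$.
Between base points at most $h$ phases apart, the ratios $s_i'/s_i$ and
$\lambda_i'/\lambda_i$ lie in $[5^{-h},24m]$, by \eqref{eq:inv} and
Lemma~\ref{lem:ratio}. As $5^h\le5m^2$, we get
$|\log(d_i'/d_i)|\le E:=\log(120m^3)$. Throughout each block, evaluate $\Phi$
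with the vector $d$ of its first phase. A pivot on $J$ lowers this quantity by
at least $|J|(\log\Gamma-E)=|J|E$. By \eqref{eq:shift}, passing to the next
block raises it by at most $2\bar nE$, and this happens at most
$\log_2(1/\eps)/h$ times. Hence $U\le\Phi^0/E+2\bar n\log_2(1/\eps)/h$.
\end{proof}

\section{A lower bound on the number of updates}\label{sec:lower}
At a point of $\cF$, the direction of \cite{EF} solves
$F'(\bar z)\Delta z=(0,0,\rho)$ with $\rho=\mu e-\Lambda Se$. We allow every
$\rho$. Some robustness must then be required, because an exactly specified
$\rho$ produces any direction in $\cF$ from any modified Jacobian.

\begin{definition}[Stable method]\label{def:stable}
Let $\kappa\ge m$. Starting from $z^0\in\cF$, iteration $k$ proceeds as follows.
\begin{enumerate}
\item The method chooses a modified Jacobian $F'(\bar z^k)$ and $\rho\in\R^m$,
with full knowledge of the problem and the past.
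\item An adversary chooses $\tilde\rho$ with
$|\tilde\rho_i-\rho_i|\le|\rho_i|/\kappa$ for all $i$.
\item The method receives the solution of
$F'(\bar z^k)\Delta z=(0,0,\tilde\rho)$, chooses $\alpha\in\R$ and sets
$z^{k+1}=z^k+\alpha\Delta z$.
\end{enumerate}
The method is \emph{$\kappa$-stable} for accuracy $\eps$ if, against every
adversary, it reaches $g\le\eps g(z^0)$ within $\kappa\log(1/\eps)$ iterations,
and its iterates have positive slacks and multipliers with
\begin{equation}\label{eq:stable}
s_i^k\lambda_i^k\ge\frac{g(z^k)}\kappa,\qquad
\frac{s_i^{k+1}}{s_i^k},\ \frac{\lambda_i^{k+1}}{\lambda_i^k}
\in\Bigl[\frac1\kappa,\kappa\Bigr]\qquad\text{for all }i.
\end{equation}
\end{definition}

For $\kappa$ polynomial in $m$, the right-hand side is accurate to $O(\log m)$
significant bits and the neighborhood is much wider than the customary ones.
The lower bound on the ratios in \eqref{eq:stable} is a fraction-to-the-boundary
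rule. Updates are counted between consecutive iterations, so the first matrix
is free.

\begin{theorem}\label{thm:lower}
Let $n\ge160$ be even, $\kappa\ge m\ge4n$, and let $L=\log(1/\eps)$ satisfy
$2\le L\le2^{n/4-1}$. There is a problem \eqref{IQP} with $H=0$ that satisfies
Assumption~\ref{ass}, with $z^0$ on the barrier trajectory, on which every
$\kappa$-stable method can be forced to make at least
\[
\frac n8\left\lfloor\frac{L}{112\log(8\kappa L)}\right\rfloor
\]
updates.
\end{theorem}
\begin{proof}
The construction and its analysis are in the Appendix.
\end{proof}

A method that changes at most $r$ pairs per iteration thus needs at least $1/r$
times this many iterations. The two theorems match.

\begin{corollary}\label{cor:tight}
Fix $a\ge12$. Let $n\ge160$ be even, $m\ge4n$, $\kappa=m^a$ and
\[
112(2a+1)\log m\le L=\log(1/\eps)\le\min\{m^a,2^{n/4-1}\}.
\]
Over problems that satisfy Assumption~\ref{ass}, the least worst-case number of
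updates of a $\kappa$-stable method is $\Theta(nL/\log m)$, and this order is
attained with working sets. With at most two updates per iteration, the least
worst-case number of iterations is $\Omega(nL/\log m)$ and $O(mL\log m)$.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, since
$\log(8\kappa L)\le(2a+1)\log m$.

For the upper bounds take $\Gamma=(120m^3)^2$ and $\Gamma=2$, respectively. In
both cases $\kappa\ge10^6\Gamma m^2$. Choose $W^0$ with $\Phi^0=0$ and run
Algorithm~\ref{alg}, counting its iterations as steps with $\alpha=0$. When a
phase has determined $z^+$, request $\rho=v(z^+)-v(z)$ for the current working
set, and let $\tilde z=z+\Delta z$ be the perturbed full step. If $z^+$ and
$\tilde z$ satisfy \eqref{eq:test}, take $\alpha=0$, pivot by
Lemma~\ref{lem:pivot} and request again. Otherwise take $\alpha=1$ and use
$\tilde z$ as the next base point.

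In scaled units, \eqref{eq:mono} and \eqref{eq:omega} give
$e^T(s^++\lambda^+)\le4\omega^T(s^++\lambda^+)\le6m$, so $\|\rho\|_1\le7m$. When
the step is taken, each slack and multiplier of $\tilde z$ is therefore within
$7\Gamma m/\kappa\le10^{-5}/m$ of its value at $z^+$. The gap and each product
$s_i\lambda_i$ change by less than $10^{-4}$. By \eqref{eq:margin}, $\tilde z$
satisfies \eqref{eq:inv}.

The proofs of \eqref{eq:U1} and \eqref{eq:U2} use only \eqref{eq:inv} and
Lemmas~\ref{lem:ratio} and~\ref{lem:pivot}, so both bounds still hold.
Conditions \eqref{eq:stable} follow from \eqref{eq:inv} and
Lemma~\ref{lem:ratio}. There are at most $2L$ phases, $U\le24mL$ and
$T\le2\cdot10^5\Gamma m^2$. The number of iterations is thus at most
$U+2L(T+1)\le\kappa L$.
\end{proof}

\section{Conclusion}\label{sec:conc}
A structured modified Jacobian need not resemble the Jacobian at the iterate.
Working-set matrices, changed one pivot at a time, give global polynomial
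convergence for convex quadratic programs without refactorization. Among stable
methods, no other choice of pairs reduces the worst-case number of updates by
more than a constant factor. For $m=\Theta(n)$, the iteration count at constant
rank is optimal up to a factor $\log^2m$.

The subproblems of Algorithm~\ref{alg} have nonzero shifts, so it is not a
polynomial pivot rule for the simplex method. It does not improve the arithmetic
complexity of dense problems. Its constants are large, it has not been tested
numerically, and Definition~\ref{def:stable} is not a full model of rounding
errors. The lower bound says nothing about methods that leave the neighborhood
or use unstructured updates. It remains open whether the number of solves, like
the number of pivots, can be made nearly linear in $n$ when $m\gg n$.

\appendix
\section{Appendix}
\subsection*{Proof of Theorem~\ref{thm:lower}}
The problem contains $\Theta(n)$ hexagons, each the intersection of three slabs.
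The slab widths oscillate as the gap decreases. We show that almost every
hexagon needs an update in every oscillation. Put
\[
q=\lceil\log_2L\rceil\le n/4,\qquad \beta=(2^{q+2}\kappa)^2,\qquad N=n/2-q-2 .
\]
Then $16\kappa^2L^2\le\beta\le(8\kappa L)^2$ and $N-12\ge n/8$.

\paragraph{The problem.}
Let $f=(f_1,f_2,f_3):[-28,28]\to\R^3$ take the values
\[
(4,4,4),\quad(4,-4,-4),\quad(-4,4,-4),\quad(-4,-4,4)
\]
on the four \emph{plateaus} $[-28,-20]$, $[-12,-4]$, $[4,12]$, $[20,28]$, and be
affine in between. Each $f_j$ is $1$-Lipschitz. Let
$\gamma_l=\beta^{-28\cdot2^{q-l}}$ for $l=0,\dots,q$, and let
$C=(\gamma_0\cdots\gamma_q)^{1/2}$.

The $n$ variables are $t$, the pairs $(\xi_l,\zeta_l)$ for $l=1,\dots,q$, the
widths $u_1,u_2,u_3$, and the pairs $(p_1^h,p_2^h)$ for $h=1,\dots,N$. Write
$\xi_0=t$, $\zeta_0=\gamma_0$ and $p_3^h=-p_1^h-p_2^h$. Minimize $t$ subject to
$t\ge0$ and
\begin{align*}
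&\xi_l\le\xi_{l-1},\quad \xi_l\le\zeta_{l-1},\quad
 \zeta_l\le\gamma_l(\xi_{l-1}+\zeta_{l-1}), && l=1,\dots,q,\\
&Cu_j\le\beta^{-f_j(\iota)/2}
 \bigl(\beta^{\iota/2}\xi_q+\beta^{-\iota/2}\zeta_q\bigr),
 && j=1,2,3,\ \ \iota=-28,\dots,28,\\
&u_j+\sigma p_j^h\ge0, && j=1,2,3,\ \ \sigma=\pm1,\ \ h=1,\dots,N.
\end{align*}
The first line is the folding of \cite{ABGJ}. The constraints in the last line
are indexed by $(h,j,\sigma)$, and we call $h$ the hexagon and $j$ the slab.
There are $172+3q+6N\le4n$ constraints. Repeat $t\ge0$ until there are $m$.

The origin is feasible, so the optimal value is zero. A strictly feasible point
is obtained from $t>0$ and $p=0$ by choosing the other variables positive and
successively small enough. If $t$ is bounded above, the first two lines bound
$\xi,\zeta,u$ above. Then $|p_j^h|\le u_j$ bounds $p$ and gives $u\ge0$, the
second line bounds $\xi_q,\zeta_q$ below, and the first line does the same for
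the remaining variables. The level sets are thus bounded, $A$ has full column
rank, and the barrier trajectory exists. Let $z^0$ be its point with $g(z^0)=1$.

\paragraph{The size of slacks and multipliers.}
For $t=\beta^{-\tau}$ with $0\le\tau\le56\cdot2^q$, define $X_0=t$,
$Y_0=\gamma_0$ and
\[
X_l=\min\{X_{l-1},Y_{l-1}\},\qquad Y_l=\gamma_l\max\{X_{l-1},Y_{l-1}\}.
\]
The numbers $\delta_l=\log_\beta(Y_l/X_l)$ satisfy $\delta_0=\tau-28\cdot2^q$
and $\delta_l=|\delta_{l-1}|-28\cdot2^{q-l}$. By induction, $\delta=\delta_q$
maps each interval $[56\ell,56(\ell+1)]$, $0\le\ell<2^q$, onto $[-28,28]$ with
slope $1$ or $-1$. Since $X_qY_q=C^2t$,
\[
X_q=C\sqrt t\,\beta^{-\delta/2},\qquad Y_q=C\sqrt t\,\beta^{\delta/2}.
\]
For fixed $t$, the largest feasible values of all $\xi_l$ and $\zeta_l$ are
attained simultaneously. They are nondecreasing in $t$ and lie in
$[X_l,2^lX_l]$ and $[Y_l,2^lY_l]$. The largest feasible value $U_j(t)$ of $u_j$
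is therefore nondecreasing, and it lies between $1$ and $2^{q+1}$ times
\[
\sqrt t\,\min_\iota\beta^{(|\iota-\delta|-f_j(\iota))/2}.
\]
We have $|\iota-\delta|-f_j(\iota)\ge-f_j(\delta)$ for all $\iota$, and for the
integer nearest to $\delta$ the excess is at most $1$. Thus
\begin{equation}\label{eq:Uj}
1\le\frac{U_j(t)}{\sqrt t\,\beta^{-f_j(\delta)/2}}\le2^{q+1}\sqrt\beta .
\end{equation}

Let $z$ be an iterate with gap $g=\beta^{-\tau}$ in the same range, and let
$i=(h,j,\sigma)$. By weak duality its objective value satisfies $0\le t\le g$,
so $s_i\le2u_j\le2U_j(g)$. Let $s'$ be the slack of a feasible point with
$t'=g$, $u_j'=U_j(g)$ and $p'=0$. Then $\lambda^Ts'=t'-b^T\lambda=2g-t\le2g$, so
$\lambda_i\le2g/U_j(g)$. Together with $s_i\lambda_i\ge g/\kappa$, this places
$s_i/U_j(g)$ and $\lambda_iU_j(g)/g$ in $[1/(2\kappa),2]$. By \eqref{eq:Uj} and
the choice of $\beta$, with $\delta=\delta(\tau)$,
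\begin{equation}\label{eq:size}
\frac{s_i}{\sqrt g\,\beta^{-f_j(\delta)/2}},\ \
\frac{\lambda_i}{\sqrt g\,\beta^{f_j(\delta)/2}}\ \in\ [\beta^{-1},\beta].
\end{equation}

\paragraph{The adversary.}
Rescale each pair, together with $\rho_i$, so that $\bar\lambda_i+\bar s_i=1$.
This affects neither the steps nor the permitted perturbations. A pair now
changes only by an update, and $v_i>0$ at every iterate. At the current iterate
$z$, let
\[
\|\Delta z\|_z=\max_i\max\{|\Delta s_i|/s_i,\ |\Delta\lambda_i|/\lambda_i\}.
\]
Call $i$ \emph{sensitive} if the solution $\Delta^i$ of
$F'(\bar z)\Delta^i=(0,0,v_ie_i)$ has $\|\Delta^i\|_z\ge\beta^2/6$.

If no index is sensitive, the adversary leaves $\rho$ unchanged. Otherwise let
$i$ maximize $|\rho_i|/v_i$ over the sensitive indices, and let $\theta$ be the
maximum. The directions obtained from $\rho\pm(\rho_i/\kappa)e_i$ differ by
$\pm(2\theta/\kappa)\Delta^i$. One of them has
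$\|\Delta z\|_z\ge\theta\beta^2/(6\kappa)$, and the adversary chooses that one.
By \eqref{eq:stable}, $\|\alpha\Delta z\|_z\le\kappa$, so
$|\alpha|\theta\le6\kappa^2/\beta^2$. Every sensitive index $l$ then satisfies
\begin{equation}\label{eq:frozen}
|v_l(z+\alpha\Delta z)-v_l(z)|=|\alpha\tilde\rho_l|
\le2|\alpha|\theta\,v_l(z)\le v_l(z)/\beta .
\end{equation}

\paragraph{Pairs that are not updated become sensitive.}
Fix the pairs of $13$ hexagons. We claim that there are a plateau and an index
$i$ in one of these hexagons such that $i$ is sensitive at every iterate with
$\delta(\tau)$ on that plateau, whatever the other pairs are. Below,
$\Delta s$ and $\Delta\lambda$ are components of $\Delta^i$, and
$\chi=\|\Delta^i\|_z$.

Suppose first that one of the hexagons, $h$, has two slabs $j\ne j'$ whose four
constraints all have $\bar\lambda_l\le\bar s_l$. Let $i$ be one of the four, and
take the plateau with $f=(4,4,4)$. By \eqref{eq:size}, the four constraints have
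$\lambda_l\ge\beta\sqrt g$ and $s_l\le\sqrt g/\beta$. The third block row gives
$|\Delta\lambda_l|\le\chi s_l$ for the three indices $l\ne i$, and
$\Delta\lambda_i\ge\lambda_i-\chi s_i$. The equations $A^T\Delta\lambda=0$ for
the variables $p_1^h,p_2^h$ give
\[
\sum_{\sigma=\pm1}\sigma\,\Delta\lambda_{(h,j,\sigma)}
=\sum_{\sigma=\pm1}\sigma\,\Delta\lambda_{(h,j',\sigma)} .
\]
Hence $\beta\sqrt g\le\lambda_i\le4\chi\sqrt g/\beta$, and $i$ is sensitive.

Otherwise each of the $13$ hexagons has two constraints, in different slabs,
with $\bar\lambda_l>\bar s_l$. There are only $12$ ways to choose two slabs and
a sign in each. So two hexagons $h\ne h'$ share such a choice, say
$(j,\sigma_j)$ and $(j',\sigma_{j'})$. Let $j''$ be the third slab, put
$\sigma_{j''}=1$ and $i=(h,j,\sigma_j)$, and take the plateau with
$f_j=f_{j'}=-4$ and $f_{j''}=4$. By \eqref{eq:size}, the four chosen constraints
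have $s_l\ge\beta\sqrt g$ and $\lambda_l\le\sqrt g/\beta$, and all slacks of slab
$j''$ are at most $\sqrt g/\beta$. The third block row gives
$|\Delta s_l|\le\chi\lambda_l$ for the three chosen indices $l\ne i$, and
$\Delta s_i\ge s_i-\chi\lambda_i$. Since $\Delta s=A\Delta x$ and
$p_1+p_2+p_3=0$ in both hexagons,
\[
\sum_{r=1}^3\sigma_r\bigl(\Delta s_{(h,r,\sigma_r)}
-\Delta s_{(h',r,\sigma_r)}\bigr)=0 .
\]
Hence $\beta\sqrt g\le s_i\le6\chi\sqrt g/\beta$, and the claim follows.

\paragraph{Counting the updates.}
Let $\tau^k=-\log_\beta g(z^k)$. Then $\tau^0=0$, the last iterate has
$\tau^k\ge L/\log\beta$, and $|\tau^{k+1}-\tau^k|\le1$ by \eqref{eq:stable}. Put
$Q=\lfloor L/(56\log\beta)\rfloor\le2^q$. For $0\le\ell<Q$, let window $\ell$
begin at the first $k$ with $\tau^k\ge56\ell$ and end just before the first $k$
with $\tau^k\ge56(\ell+1)$. The windows are disjoint.

Suppose that fewer than $N-12$ updates occur within window $\ell$. Then $13$
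hexagons keep their pairs throughout it. Take the index $i$ and the plateau
given by the claim. The plateau corresponds to an interval
$[\tau_0,\tau_0+8]\subseteq[56\ell,56(\ell+1)]$. Let $k_2$ be the first $k$ with
$\tau^k\ge\tau_0+7$, and let $k_1$ be the last $k<k_2$ with
$\tau^k\le\tau_0+1$. All iterates from $k_1$ to $k_2$ belong to the window and
have $\tau^k\in[\tau_0,\tau_0+8]$, so $i$ is sensitive at each of them.

From $k_1$ to $k_2$ the gap decreases by a factor of at least $\beta^6$, while
$f$ is constant. By \eqref{eq:size}, both $s_i$ and $\lambda_i$ decrease by a
factor of at least $\beta$, and hence so does $v_i$. With \eqref{eq:frozen},
\[
1-\frac{k_2-k_1}\beta\le\Bigl(1-\frac1\beta\Bigr)^{k_2-k_1}\le\frac1\beta .
\]
Thus $k_2-k_1\ge\beta-1>\kappa L$, which contradicts stability. Every window
therefore contains at least $N-12\ge n/8$ updates. Since
$\log\beta\le2\log(8\kappa L)$, the theorem follows. \qed

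\end{document}
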